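# Localizing the Peaks of a Density with Subharmonic Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive rejection sampler cannot learn a peaky target until it has found a peak. We show that a peak can be found efficiently whenever the target is subharmonic away from its peaks, as every finite Gaussian mixture is. The number of evaluations is polynomial in the dimension $d$, in the logarithm of the inverse accuracy, and in $\log K$, where $K$ is the ratio of the largest value to the starting value. No smoothness beyond continuity is needed. If the target has this property only up to a constant factor, the problem is much harder. For $3\le d\le\log K$ and inverse polynomial accuracy, its complexity is then $(1+\sqrt{\log K}/d)^{\Theta(d)}$.

## 1. Introduction

Pliable rejection sampling (Erraqabi et al., 2016) and its nearest-neighbor successor (Achddou et al., 2019) start by evaluating the target $f$ at uniform points. In high dimension these points miss the peaks. Erraqabi et al. (Section 3.6) therefore propose to *localize* the mass first, assuming that $f$ is convex where it is small and arbitrary where it is large. Their Lemma 2 asserts that $O(d^2/\varepsilon^2)$ evaluations then suffice.

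This idea is attractive because it leaves the number and shape of the modes free. However, the lemma is false as stated, and for $d\ge2$ no continuous density that vanishes at infinity has convex tails (Proposition 1). We ask whether some other convexity condition on the tails holds for ordinary multimodal targets and makes localization polynomial.

It is enough to keep the *trace* of the Hessian: we require $\Delta f\ge0$ away from the peaks. In dimension one this is convexity. We prove three results.

- Under this condition, localization takes polynomially many evaluations (Theorem 1).
- If $f$ is within a constant factor of such a function, a simple random search takes $(1+\sqrt{\log K}/d)^{O(d)}$ evaluations, times a polynomial in the inverse accuracy (Theorem 2).
- No algorithm improves on the second bound, apart from the constant in the exponent (Theorem 3). For $K=2^{\Theta(d)}$, the cost is $2^{\Theta(\sqrt d)}$.

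The maximum principle excludes strict local maxima in the tails, but this alone does not explain Theorem 1. Search without spurious local optima can take exponential time (Aldous, 1983). Exponential lower bounds also hold for sampling smooth multimodal targets (He and Zhang, 2025), even if they are strongly log-concave outside a ball (Chak, 2024). The hitting-time bounds of Zhang et al. (2017) for Langevin dynamics are the closest positive results we know. They depend polynomially on smoothness constants and require an isoperimetric bound. Theorems 2 and 3 parallel the theory of approximately convex optimization (Belloni et al., 2015; Risteski and Li, 2016). For subharmonic tails, we know of no earlier guarantee better than exhaustive search.

Several of our tools are classical. A subharmonic function with a thin positivity set must grow quickly (Domar, 1957; Friedland and Hayman, 1976). We derive a Gaussian form of this principle from hypercontractivity, which Graczyk et al. (2010) also combine with subharmonicity. Touching a function from above, subtracting a quadratic and rescaling is standard for viscosity solutions (Caffarelli and Cabré, 1995). Estimating derivatives by Gaussian smoothing is standard in derivative-free optimization (Nesterov and Spokoiny, 2017). Our contribution is to turn these tools into a search with a decreasing potential, and to determine the cost of inexactness.

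## 2. Setting

We can evaluate an unnormalized density $f:\mathbb R^d\to[0,\infty)$ exactly at points of our choice, and we are given a point $x_0$ with $f(x_0)>0$. Following Erraqabi et al., the *$\gamma$-support* $\mathrm{Supp}_{f,\gamma}$ is the closure of $\{f>\gamma\}$.

> If only the shape of the tails of $f$ is constrained, how many evaluations does it take to find a point of $\mathrm{Supp}_{f,\gamma}$?

Throughout, $Z$ is a standard Gaussian vector, $B_\rho$ is the closed centered ball of radius $\rho$, and $C,c$ are positive absolute constants. We use the standard bounds

$$\mathbb P(Z\in x+B_\rho)\le\rho,\qquad \mathbb P(|Z|^2>\lambda)\le2^{d/2}e^{-\lambda/4},\qquad |B_\rho|\le(2\pi e\rho^2/d)^{d/2}.\tag{1}$$

### 2.1 Convex tails

**Proposition 1.**

(i) *Let $d\ge2$ and $\gamma>0$. If $f\ge0$ is continuous, vanishes at infinity, and is locally convex outside $\mathrm{Supp}_{f,\gamma}$, then $f=0$.*

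(ii) *For $v\in\{\pm1\}^d$, let $f_v(x)=1+16(v\cdot x/d-1/2)_+^2$ on $[-1,1]^d$. These functions are positive and convex. Finding a point of the $2$-support with probability $1/2$ for every $v$ takes at least $e^{d/8}/2-1$ evaluations of $f_v$ and $\nabla f_v$.*

*Proof.* (i) Otherwise, take $0<\beta<\min(\gamma,\sup f)$ and a point $z$ of maximal norm in $\{f\ge\beta\}$. Then $f(z)=\beta$, while $f(z\pm h)<\beta$ for every nonzero $h\perp z$. This contradicts convexity near $z$.

(ii) Let $v$ be uniform. For fixed $x$, Hoeffding's inequality gives $\mathbb P(v\cdot x\ge d/2)\le e^{-d/8}$. Outside this event, $f_v=1$ near $x$. Take a union bound over the queries and the output of the algorithm run on the constant function $1$. ∎

Part (ii), with $\gamma=3$ and $\varepsilon=1$, contradicts Lemma 2 of Erraqabi et al. Their proof applies a guarantee for convex minimization to a convex maximization problem. Their main theorems do not use this lemma.

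### 2.2 Assumption on the target density

A continuous function is *subharmonic* on an open set if, for every closed ball in that set, its value at the center is at most its average over the boundary sphere. For $C^2$ functions this means a nonnegative Laplacian. The property is local and is preserved by sums and maxima.

**Assumption 1.** *Let $\kappa\ge1$, $K\ge2$ and $0<r\le R$. There are a continuous function $u$ with $f\le u\le\kappa f$ and a closed set $\mathcal C$, called the core, such that:*

1. *$u$ is subharmonic outside $\mathcal C$;*
2. *$f>\gamma$ at every point within distance $r$ of $\mathcal C$;*
3. *$u\le Kf(x_0)$ everywhere, and $u\le f(x_0)/4$ outside some ball of radius $R$.*

Algorithms know $\kappa,K,R,r$, but not $u$ or $\mathcal C$. The main case is $\kappa=1$, where $u=f$.

A Gaussian density $g$ with mean $\mu$ and covariance $\Sigma$ satisfies
$$\Delta g=\big(|\Sigma^{-1}(x-\mu)|^2-\operatorname{tr}\Sigma^{-1}\big)\,g,$$
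so it has an ellipsoidal core. For $\Sigma=\sigma^2I$, this is the ball of radius $\sigma\sqrt d$ around $\mu$. The union of the cores of finitely many components is a core for any mixture of them.

## 3. Algorithm and results

We begin with an inequality that limits how much of a subharmonic function can hide from Gaussian sampling. The algorithm, *spike zooming*, and its analysis follow. Section 3.5 treats $\kappa>1$.

### 3.1 A bound across Gaussian scales

Write $P_sg(y)=\mathbb E\,g(y+\sqrt sZ)$ and $\|g\|_s=(\mathbb E\,g(\sqrt sZ)^2)^{1/2}$.

**Lemma 1.** *Let $g\ge0$ be subharmonic on $\mathbb R^d$, with polynomial growth. For $s>0$ and $\beta\ge0$,*
$$g(0)\le\|g\|_s\le \beta+\mathbb P\big(g(\sqrt{2s}Z)>\beta\big)^{1/6}\,\|g\|_{2s}.$$

*Proof.* Averaging over spheres gives $g\le P_sg$, and hence the first inequality. Nelson's (1973) hypercontractivity theorem states, for an independent copy $Z'$ of $Z$, that
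$$\big\|\mathbb E[F((Z+Z')/\sqrt2)\mid Z]\big\|_{L^2}\le\|F(Z)\|_{L^{3/2}}.$$
For $F=g(\sqrt{2s}\,\cdot)$, the left side is $\|P_sg\|_s\ge\|g\|_s$. On the right side, use $F\le \beta+F\mathbf 1\{F>\beta\}$ and Hölder's inequality. ∎

### 3.2 Spike zooming

Let $n$ be the least power of two above $C_0(d+\log(KR/r))$, where $C_0$ is a sufficiently large absolute constant. Set
$$H=n^{25},\qquad\theta=H^{-3},\qquad\tau=H^{-16},\qquad a=H^{-25},\qquad N=H^{100}.$$
Write $\langle z\rangle=1+|z|^2$. A number is *dyadic* if it equals $2^j$ for some $j\in\mathbb Z$.

**Definition 1.** A *spike* consists of a function
$$v(z)=\lambda f(x+\sqrt t\,z)-q(z),$$
a point $z_0$ where $v$ has been evaluated, and a number $M$. Here $\lambda,t>0$, and $q$ is a polynomial of degree at most two with $\Delta q\le0$. We require:

- **(S1)** $|z_0|\le1$ and $v(z_0)\ge1$;
- **(S2)** $\mathbb P(v(\sqrt\sigma Z)>\sigma^3-1)\le\theta$ for every dyadic $\sigma\ge1$;
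- **(S3)** $v(z)\le M\langle z\rangle$ for all $z$.

Conditions (S1) and (S3) force $M\ge1/2$. For a given spike, call $z$ an *outlier* if $v(z)>24\langle z\rangle^3$, and define
$$w=\min\{v_+,24\langle\cdot\rangle^3\},\qquad W=w+n^{-4}\langle\cdot\rangle^4,\qquad \psi(y,s)=w(y)-P_sW(y).$$

A spike looks like a violation of the mean value inequality, and $\psi$ measures this violation. The algorithm runs a local search on $\psi$. Either it meets an outlier, or it finds a point where a quadratic with negative Laplacian appears to touch $v$ from above. Both outcomes yield a new spike and at least halve $Mt^2$. Away from the core, Lemma 1 prevents this from continuing.

**Algorithm 1 (spike zooming).**

**Initialization.** Install the spike $v(z)=2f(x_0+Rz/\theta)/f(x_0)-1$, with $z_0=0$ and $M=2K$. Whenever a spike is installed, reset $(y,s)=(z_0,1)$.

**Search.** Perform $H^{27}$ passes. In each pass, draw standard Gaussians $Z_1,\dots,Z_N$ and form the quadratic
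$$T(h)=\frac1N\sum_{j=1}^N W(y+\sqrt sZ_j)\Big[Z_j\cdot h+\tfrac12\big((Z_j\cdot h)^2-|h|^2\big)\Big].$$
Then *probe*: for each dyadic $\sigma\in[\tau,2^{n^2}]$, evaluate $v(y+\sqrt sh)$ at $N$ fresh points $h\sim\mathcal N(0,\sigma I)$. Apply the first applicable rule.

1. **Zoom out.** If a probed point $z$ is an outlier, take the dyadic $\omega\in[\langle z\rangle,2\langle z\rangle)$ and install
$$v'=\frac{v(\sqrt\omega\,\cdot)-\omega^3}{2\omega^3},\qquad z_0'=\frac z{\sqrt\omega},\qquad M'=\frac M{2\omega^2}.$$
2. **Shrink.** If $\Delta T\ge-1/H$, replace $s$ by $(1-\theta)s$.
3. **Climb.** Call $h$ an *ascent* if $|h|\le\theta$ and
$$w(y+\sqrt sh)>w(y)+T(h)+H^{-2}|h|^2+a.$$
If a probed $h$ is an ascent, replace $y$ by $y+\sqrt sh$.
4. **Zoom in.** Otherwise, writing $h=\sqrt\tau z$, install
$$v'(z)=1+\frac{v(y+\sqrt sh)-w(y)-T(h)-2H^{-2}|h|^2}{a},\qquad z_0'=0,\qquad M'=H^{27}M.$$

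**Output.** Return the evaluated point with the largest value of $f$.

### 3.3 Analysis

**Theorem 1.** *Let Assumption 1 hold with $\kappa=1$. Algorithm 1 makes $(d+\log(KR/r))^{O(1)}$ evaluations. With probability at least $1-1/n$, it evaluates a point within distance $r$ of the core, and hence returns a point of $\mathrm{Supp}_{f,\gamma}$.*

*Proof.* The number of evaluations is at most $H^{128}$. Put $t_*=\theta r^2/n^3$, and let $i$ count the zooms performed so far. Consider the following invariant at the start of a pass:

$$(v,z_0,M)\text{ is a spike},\qquad Mt^2\le2^{n-i}t_*^2,\qquad M\le2^{n^2},\qquad s\ge2^{-n},\qquad\psi(y,s)\ge\tfrac14.\tag{2}$$

We show that (2) persists as long as the random samples are accurate and no evaluated point is within $r$ of the core. We then show that it cannot persist for $H^{27}$ passes.

**Step 1: initial values.** The first spike satisfies (S2) by (1), since $v\le0$ outside a ball of radius $\theta$. It also satisfies
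$$Mt^2/t_*^2=2K(R/r)^4n^6\theta^{-6}\le2^n.$$

For any spike, $w(z_0)\ge1$, and (S2) gives $\mathbb P(w(Z)>0)\le\theta$. By Cauchy–Schwarz,
$$P_1W(z_0)=\mathbb E\big[w(Z)e^{z_0\cdot Z-|z_0|^2/2}\big]+n^{-4}\,\mathbb E\langle z_0+Z\rangle^4\le Cd^3\sqrt\theta+Cd^4n^{-4}\le\tfrac14.$$
Thus $\psi\ge3/4$ whenever a spike is installed.

**Step 2: accuracy of a pass.** Assume (2). Since $\langle\cdot\rangle^4$ is convex,
$$24\langle y\rangle^3\ge w(y)>P_sW(y)\ge n^{-4}\langle y\rangle^4.$$
Hence $\langle y\rangle\le24n^4$ and, as $s\le1$,
$$\langle y+\sqrt sh\rangle\le2\langle y\rangle\langle h\rangle\le n^5\langle h\rangle.\tag{3}$$
Also $0<w(y)\le v(y)$.

Let $\Phi(h)=P_sW(y+\sqrt sh)$. For $|h|\le1$, (3) bounds the $L^4$ norm of $W(y+\sqrt s(h+Z))$ by $Cn^{20}d^4\le n^{24}$. Derivatives of $\Phi$ are expectations of this variable against Hermite polynomials. Therefore all derivatives of $\Phi$ of order at most four, along unit vectors, are bounded by $H$ on $B_1$. The same bound holds with any smaller value of $s$.

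Call the pass *accurate* if both of the following hold.

- Each entry of the gradient and Hessian of $T$ at $0$ is within $a/(4d)$ of the corresponding entry for $\Phi$.
- At each probed $\sigma$, if outliers have probability greater than $\theta/4$, the probe finds one. The same holds for ascents.

The entries for $T$ are unbiased, with variance at most $H^2/N$. A set of probability greater than $\theta/4$ is missed with probability at most $e^{-N\theta/4}$. By Chebyshev's inequality, a pass that starts with (2) is inaccurate with probability at most $H^{-46}$. The probability that any such pass is inaccurate is thus at most $H^{-19}\le1/n$.

From now on, exclude this event. Suppose, for a contradiction, that no evaluated point lies within $r$ of the core.

If a pass finds no outlier, then
$$\mathbb P(y+\sqrt{s\sigma}Z\text{ is an outlier})\le\theta/4\qquad\text{for every dyadic }\sigma\ge\tau.\tag{4}$$
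For $\sigma\le2^{n^2}$, this is accuracy. For larger $\sigma$, all outliers lie in $B_{M^{1/4}}$ by (S3), so (1) and (2) bound the probability by $M^{1/4}/\sqrt{s\sigma}\le\theta/4$. We also have $\mathbb P(|Z|^2>n)\le\theta/4$ by (1).

**Step 3: a lower bound on the scale.** This is the only step that uses subharmonicity. We claim that a pass that finds no outlier satisfies
$$M(ts)^2\ge t_*^2.\tag{5}$$

Suppose not, and put $\rho=r/\sqrt{ts}$, so that $\rho^2>n^3\sqrt M/\theta$. The point $x+\sqrt t\,y$ has been evaluated, so it is farther than $r$ from the core. Since $\Delta q\le0$, the function $h\mapsto v(y+\sqrt sh)$ is subharmonic on $|h|<\rho$. Define
$$g(h)=\max\big\{0,\ v(y+\sqrt sh)/H,\ M(8|h|^2-\rho^2)\big\}.$$
By (S3) and (3), the middle term is at most $M\langle h\rangle$. The last term therefore attains the maximum on $|h|\ge\rho/2$, so $g$ is subharmonic on all of $\mathbb R^d$. Moreover, $g\le8M\langle\cdot\rangle$, and the last term is negative on $B_{\rho/3}$.

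Let $2^k$ be the least power of two that is at least $n\sqrt M$, and let $\sigma\in[1,2^k]$ be dyadic. Markov's inequality gives
$$\mathbb P(\sqrt\sigma|Z|>\rho/3)\le9d\,2^k/\rho^2\le\theta.$$
If $y+\sqrt{s\sigma}Z$ is not an outlier and $|Z|^2\le n$, then (3) gives $v(y+\sqrt{s\sigma}Z)\le H\sigma^3$. Together with (4), this yields $\mathbb P(g(\sqrt\sigma Z)>\sigma^3)\le2\theta$.

Since $(2\theta)^{1/6}\le1/16$, Lemma 1 gives
$$\|g\|_{2^j}\le8^{j+1}+\tfrac1{16}\|g\|_{2^{j+1}}\qquad(0\le j<k).$$
Iterating, and using $(d+2)M\le4^k$, we obtain
$$\|g\|_1\le16+16^{-k}\cdot8M\,2^k(d+2)\le24.$$
Finally, $Hg(Z)=w(y+\sqrt sZ)$ outside an event of probability at most $2\theta$. Hence
$$w(y)\le Hg(0)\le H\,\mathbb Eg(Z)\le P_sw(y)+24H\sqrt{2\theta}<P_sW(y)+\tfrac14.$$
This contradicts (2) and proves (5).

**Step 4: each zoom produces a spike and at least halves $Mt^2$.**

*Zooming out.* We have $v(z)>3\omega^3$ and $|z|^2\le\omega$, which gives (S1). Condition (S2) for $v'$ at scale $\sigma$ follows from (S2) for $v$ at scale $\omega\sigma$. Condition (S3) follows from $\langle\sqrt\omega\,\cdot\rangle\le\omega\langle\cdot\rangle$. Since $t'=\omega t$, we get $M't'^2=Mt^2/2$. Also $M'\le M/2$.

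*Zooming in.* Rule 2 did not apply, so
$$\Delta\big(T+2H^{-2}|\cdot|^2\big)<-1/H+4d/H^2\le0.$$
Thus $v'$ has the required form. Condition (S1) holds because $v(y)\ge w(y)$. Accuracy gives $|T(h)|\le2H\langle h\rangle$, so
$$v'(z)\le1+H^{25}(n^5M+2H)\langle z\rangle\le H^{27}M\langle z\rangle,$$
which is (S3). Since $t'=ts\tau$, we get $M't'^2\le H^{-5}Mt^2$.

To check (S2), let $\sigma\ge1$ be dyadic and put $h=\sqrt{\tau\sigma}Z$.

If $\sigma\le H^9$, then with probability at least $1-\theta$ the point $y+\sqrt sh$ is not an outlier, $h$ is not an ascent, and $\theta/4\le|Z|\le\sqrt n$. On this event, $H^{-22}/16\le|h|^2\le\theta^2$ and $v(y+\sqrt sh)\le w(y+\sqrt sh)$. The failure of the ascent inequality then gives
$$v'(\sqrt\sigma Z)\le2-H^{23}|h|^2\le0.$$

If $\sigma>H^9$, then with probability at least $1-\theta$ the point is not an outlier and $|Z|^2\le n$. On this event $\langle h\rangle\le2H^{-9}\sigma$, so
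$$v'(\sqrt\sigma Z)\le1+H^{25}\big(24n^{15}\langle h\rangle^3+2H\langle h\rangle\big)\le4H^{26}\langle h\rangle^3\le\frac{32\sigma^3}H\le\sigma^3-1.$$

**Step 5: the other two rules.** For $|h|\le\theta$, Taylor's formula and accuracy give
$$\Phi(h)-\Phi(0)\le T(h)+a/2+H|h|^3/6\le T(h)+a/2+H^{-2}|h|^2.$$
Thus climbing increases $\psi$ by at least $a/2$.

For shrinking, consider the function $\eta\mapsto P_{\eta s}W(y)$. By the heat equation, its derivative at $1$ is $\Delta\Phi(0)/2\ge-1/H$. By Step 2, its second derivative is at most $d^2H\le H^2$ in absolute value on $[1/2,1]$. Thus shrinking decreases $\psi$ by at most
$$\theta/H+H^2\theta^2/2\le2\theta/H.$$

**Step 6: counting.** By (2) and (5), Rules 2–4 are applied only when $2^{n-i}s^2\ge1$. In particular, $i\le n$ and $s\ge2^{-n/2}$ at those times.

It follows that $s$ never drops below $2^{-n}$, so there are at most $n/\theta$ shrinks per spike. Together they lower $\psi$ by at most $2n/H\le1/2$, and Step 1 shows that $\psi$ stays at least $1/4$.

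It also follows that there are at most $n+1$ zooms in. Therefore
$$M\le2KH^{27(n+1)}\le2^{n^2-1}.$$
With Step 4, this proves that (2) persists.

Each zoom out at least halves $M$, and $M\ge1/2$ always. So there are at most $n^2$ zooms out, and at most $2n^2$ spikes. Since $\psi\le w(y)\le H$, there are at most $2H/a=2H^{26}$ climbs per spike. The total number of passes is thus at most $6n^2H^{26}<H^{27}$, a contradiction. ∎

### 3.4 Discussion

**A corrected localization lemma.** Suppose that $f$ is subharmonic outside $\mathrm{Supp}_{f,\gamma}$ and satisfies $|f(x)-f(y)|\le L|x-y|^\alpha$. Suppose also that $0<f(x_0)\le\gamma/2$, and that $f\le f(x_0)/4$ outside a ball of radius $R$. Apply Theorem 1 to $\min(f,\gamma)$ at level $\gamma-\varepsilon$, with core $\mathrm{Supp}_{f,\gamma}$ and $r=\min\{R,\frac12(\varepsilon/L)^{1/\alpha}\}$. This finds a point of $\mathrm{Supp}_{f,\gamma-\varepsilon}$ with a number of evaluations polynomial in
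$$d,\qquad\log\frac{\gamma}{f(x_0)},\qquad\log\big(2+R(L/\varepsilon)^{1/\alpha}\big).$$
The dependence on $\varepsilon$ is polylogarithmic, and no gradients are used.

**Limitations.** The degree of the polynomial is very large, so Theorem 1 is a complexity result and does not yet give a practical method. It finds one peak. It does not find every peak or produce a sample from $f$.

### 3.5 Case of approximately subharmonic tails

Rejection sampling pays only a constant factor when its envelope is loose by a constant factor. Localization is far more sensitive. Write
$$\ell=\log_2(2K),\qquad V=\big(1+\sqrt\ell/d\big)^d\le e^{\sqrt\ell}.$$
For the upper bound we use the random search of Matyas (1965), with a random bandwidth.

**Algorithm 2.** Set $t_0=e(16\kappa R)^2/d$ and $x=x_0$. Repeatedly draw $t$ uniformly from $[0,2t_0]$, evaluate $f$ at $x+\sqrt tZ$, and move there if the value increases.

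**Theorem 2** (proved in Appendix A). *Under Assumption 1, the expected number of evaluations before Algorithm 2 reaches $\{f>\gamma\}$ is at most $C\kappa^3(R/r)^2V^{10}$.*

**Theorem 3** (proved in Appendix B). *Let $3\le d\le\ell$ and $\ell\ge C$. There is a family of compactly supported $C^2$ targets satisfying Assumption 1 with common parameters, with $\kappa=1+V^{-c}$ and $R/r=\ell^6$, such that the following holds. For every randomized algorithm making $N$ evaluations of $f$ and its derivatives, there is a target in the family on which it returns a point of $\mathrm{Supp}_{f,\gamma}$ with probability at most $(N+1)V^{-c}$.*

Since $\ell\le V^2$, the two theorems give complexity $V^{\Theta(1)}$ for every fixed $\kappa>1$, when $3\le d\le\ell$, $R/r=\ell^6$ and $\ell$ is large. For $\ell=d$, a relative perturbation of size $2^{-c\sqrt d}$ raises the cost from polynomial in $d$ to $2^{\Theta(\sqrt d)}$.

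## 4. Conclusion

Subharmonic tails are enough to locate a peak with polynomially many evaluations, whatever the target does inside its core. This establishes a version of the localization principle proposed for pliable rejection sampling. Under multiplicative perturbations, the optimal cost is governed by $\sqrt{\log K}$ and is attained, up to a constant in the exponent, by random search. Finding the best exponent in Theorem 1 remains open.

## A. Proof of Theorem 2

Apart from $\ell$, $V$, $t_0$ and the notation of Sections 2 and 3.1, symbols are local to each appendix.

**Lemma 2.** *Let $0\le v\le K$ be continuous on $\mathbb R^d$ and subharmonic on $|z|<\rho$, with $v(0)\ge1$. Put $p(t)=\mathbb P(v(\sqrt tZ)>0)$. Then*
$$\int_0^{2\rho^2/d}p(t)\,dt\ge\frac{\rho^2}{d\Lambda},\qquad\text{where }\ \Lambda=\min\big\{800\,\ell\,16^{\sqrt\ell},\ (48\lceil\ell/d^2\rceil)^d\big\}.$$

*Proof.* **The dimension-free bound.** The function $g=\max\{v,K(8|z|^2/\rho^2-1)\}$ is subharmonic on $\mathbb R^d$ and equals $v$ on $B_{\rho/3}$. Let $t\le t_1=\rho^2/(200d\ell)$. Then $\|g\|_t\le2K$, and (1) gives
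$$\tilde p(t):=\mathbb P(g(\sqrt tZ)>0)\le p(t)+e^{-5\ell}.$$
Iterating Lemma 1 with $\beta=0$ gives $\prod_{j=0}^{k-1}\tilde p(2^{-j}t)\ge2^{-6\ell}$. With $k=\lceil\sqrt{12\ell}\rceil$, the inequality of arithmetic and geometric means gives
$$\sum_{j=0}^{k-1}2^{-j}\tilde p(2^{-j}t)\ge2^{-(k-1)/2-6\ell/k}\ge16^{-\sqrt\ell}.$$
Replacing $\tilde p$ by $p$ loses at most $2e^{-5\ell}\le\frac1216^{-\sqrt\ell}$. Integrating over $t\in[t_1/2,t_1]$ yields $\int_0^{t_1}p\ge\frac14t_116^{-\sqrt\ell}$.

**The dimension-dependent bound.** This part follows Domar's argument. Let $k=\lceil\ell/d^2\rceil$ and $\rho_j=2^{-j}\rho$. Suppose that $\{v>0\}$ fills at most a fraction $(4k)^{-d}$ of $B_{\rho_j}$. It then fills at most a fraction $2^{-d}$ of every ball of radius $\rho_j/(2k)$ inside $B_{\rho_j}$. Applying the mean value inequality $k$ times gives
$$\max_{B_{\rho_{j+1}}}v\le2^{-dk}\max_{B_{\rho_j}}v.$$
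This cannot hold for all $0\le j<d$, because $2^{-d^2k}K<1$. So the fraction exceeds $(4k)^{-d}$ for some $j<d$.

For $t\in[\rho_j^2/d,2\rho_j^2/d]$, the density of $\sqrt tZ$ on $B_{\rho_j}$ is at least $(4\pi e\rho_j^2/d)^{-d/2}$. Also $|B_{\rho_j}|\ge(2\rho_j/\sqrt d)^d$. Hence $p(t)\ge(12k)^{-d}$ on an interval of length at least $4^{-d}\rho^2/d$. ∎

*Proof of Theorem 2.* Let the current point $x$ have value $a=f(x)\in[f(x_0),\gamma]$. Write $\mathcal C_\rho$ for the closed $\rho$-neighborhood of the core, and set
$$G=\{u>2\kappa a\}\cup\mathcal C_r,\qquad E=\{u\ge4\kappa a\}\cup\mathcal C_{r/2}.$$
A proposal in $G$ either doubles the current value or exceeds $\gamma$. At most $\ell$ such proposals are needed.

Let $(X_t)$ be a Brownian motion started at $x\notin E$, and let $\sigma$ be its hitting time of $E$. The process $u(X_{t\wedge\sigma})$ is a submartingale bounded by $4\kappa a$. By the volume bound in (1), $X_{t_0}$ lies in the ball of Assumption 1 with probability at most $(16\kappa)^{-d}$. Therefore
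$$a\le\mathbb E\,u(X_{t_0\wedge\sigma})\le4\kappa a\,\mathbb P(\sigma\le t_0)+a/4+a/4,$$
and so $\mathbb P(\sigma\le t_0)\ge1/(8\kappa)$.

Put $\rho=r/2$. We claim that from any $z\in E$, the motion spends expected time at least $\rho^2/(d\Lambda)$ in $G$ during the next $2\rho^2/d\le t_0$ units of time.

- If $z\in\mathcal C_\rho$, then $z+B_\rho\subset G$. By Markov's inequality, the motion is in this ball with probability at least $1/2$ at each time $t\le\rho^2/(2d)$.
- Otherwise, apply Lemma 2 to $v=\big(u(z+\cdot)/(2\kappa a)-1\big)_+$.

By the strong Markov property, a proposal lies in $G$ with probability at least
$$\frac1{2t_0}\cdot\frac1{8\kappa}\cdot\frac{\rho^2}{d\Lambda}\ge\frac{c\,r^2}{\kappa^3R^2\Lambda}.$$

It remains to check that $\ell\Lambda\le800V^{10}$. We always have $\ell\le V^2$. If $d\ge\sqrt\ell$, then $V\ge2^{\sqrt\ell}$, and the first term of $\Lambda$ suffices. Otherwise $48\lceil\ell/d^2\rceil\le(1+\sqrt\ell/d)^8$, and the second term suffices. ∎

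## B. Proof of Theorem 3

We place a decoy peak at the origin. Its negative Laplacian is cancelled by a thin, randomly translated tree of bumps, whose root carries the true core. The construction resembles pole pushing in the proof of Runge's theorem.

We first work in $\mathbb R^m$, where $3\le m\le d$. Fix $b=2^q\ge128$ with $q$ an integer, and put
$$L=\Delta-1,\qquad p=64m+1,\qquad Q=2^{70m},\qquad J=80mq.$$

### B.1 Spreading a positive Laplacian

Let $\phi(z)=(1-s)_+^p$, where $s=|z|^2/16$, and let $\phi_w=\phi(\cdot/w)$. We have
$$\Delta\phi=\tfrac p8(1-s)_+^{p-2}\big[2(p-1)s-m(1-s)\big].$$
For $0<w\le m$, it follows that $w^2L\phi_w\ge-10m^2$ everywhere, and that $w^2L\phi_w\ge\phi_w$ on $|z|\ge w/2$. Also $\phi_w\ge2^{-p}$ on $B_{5w/2}$.

For a finite set $X$, define
$$h_{X,w}=\frac{w^2}{20m^2|B_{w/2}|}\;\mathbf 1_{X+B_{w/2}}*\phi_w.$$
This function is supported in $X+B_{5w}$ and takes values in $[0,8^mw^2]$. The bounds above give
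$$Lh_{X,w}\ge\begin{cases}-1/2&\text{on }X+B_w,\\ 1/Q&\text{on }(X+B_{2w})\setminus(X+B_w),\\ 0&\text{elsewhere.}\end{cases}\tag{6}$$
For the middle case, all contributions to the convolution are nonnegative, and one ball of radius $w/2$ contributes at least $2^{-p}/(20m^2)\ge1/Q$.

### B.2 The tree

Let $\xi$ be uniform in $[-3/4,-1/4]^m$, and let $\Gamma_j=\xi+2^{-j}\{0,\dots,2^j-1\}^m$. Define $I=Jb+q$ layers by
$$X_{jb+l}=\Gamma_j+\tfrac lb\,2^{-j-1}\{0,1\}^m,\qquad w_{jb+l}=2^{-j}\sqrt m/b\qquad(0\le j<J,\ 0\le l<b),$$
$$X_{Jb+l}=\Gamma_J\cap B_{1/4},\qquad w_{Jb+l}=2^{l-J}\sqrt m/b\qquad(0\le l<q).$$
Then $X_0=\{\xi\}$ and $X_{i+1}+B_{w_{i+1}}\subset X_i+B_{2w_i}$. Moreover, $X_{I-1}+B_{2w_{I-1}}\supset B_{1/8}$, because $2w_{I-1}$ is the diameter of a cell of $\Gamma_J$.

Put $a_i=160m^2Q^{I-i}$, $S_i=\sum_{j<i}a_jh_{X_j,w_j}$ and $D=\xi+B_{w_0}$. By (6) and induction on $i$, at all points outside $D$,
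$$LS_{i+1}\ge0,\qquad\text{and}\qquad LS_{i+1}\ge a_{i+1}\ \text{ on }X_i+B_{2w_i}.$$
The decoy $\phi_{1/4}$ satisfies $L\phi_{1/4}\ge-160m^2\,\mathbf 1_{B_{1/8}}$. Therefore $F=\phi_{1/4}+S_I$ satisfies $\Delta F\ge F$ outside $D$.

The sum $E=S_I-S_{Jb}$ of the last $q$ layers is supported in $B_{1/2}$, where $\phi_{1/4}\ge2^{-65m}$. It is bounded by $160\,qm^38^mQ^q4^{-J}\le2^{-75mq}$. Hence
$$0\le E\le b^{-m}\phi_{1/4}.\tag{7}$$

The other layers are supported in the closed set $\mathcal W=\bigcup_{i<Jb}(X_i+B_{5w_i})$. The set $X_{jb+l}$ consists of at most $2^{(j+1)m}$ deterministic translates of $\xi$, and the density of $\xi$ is at most $2^m$. By (1), every fixed $x$ satisfies
$$\mathbb P(x\in\mathcal W)\le Jb\,(83/b)^m.\tag{8}$$

### B.3 The target

Write points of $\mathbb R^d$ as $(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$. Let $\chi(y)=\zeta_+^3$, where $\zeta=1-|y|^2/(2d)^2$; if $m=d$, then $\chi=1$. Using $4-t\ge-t^2/16$, we get
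$$\Delta\chi=\frac{6\zeta_+}{(2d)^2}\big[4-(d-m+4)\zeta\big]\ge-\chi.$$
Thus $F(x)\chi(y)$ is subharmonic outside $D\times B_{2d}$.

We now put a peak over this exceptional set. Let $\alpha=2w_0$, $\beta=4d$ and $\delta=\alpha^2/(2d\beta^2)$, and define
$$g=1-\frac{|x-\xi|^2}{\alpha^2}-\frac{|y|^2}{\beta^2},\qquad u=F\chi+24(g_+/\delta)^3,\qquad f=u-E\chi.$$
We have $|\nabla g|^2\ge4(1-g)/\beta^2$ and $\Delta g\ge-2d/\alpha^2$. So, wherever $0\le g\le\delta$,
$$\Delta(g^3)=3g\,(2|\nabla g|^2+g\Delta g)\ge0.$$
The set $\mathcal C=\{g\ge\delta\}$ contains $D\times B_{2d}$, and hence $u$ is subharmonic outside $\mathcal C$.

The function $g_+$ is $(2/\alpha)$-Lipschitz. Within distance $r=\alpha\delta/4$ of $\mathcal C$, we therefore have $g\ge\delta/2$ and $f\ge3$. Also $f(0)\ge1$, and $u$ is supported in $B_{5d}$. By (7), Assumption 1 holds with $x_0=0$, $\gamma=2$ and $\kappa=1+b^{-m}$, provided that
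$$R/r\ge80\,b^3d^4,\qquad \ell\ge C(m^2bq+\log d).\tag{9}$$
The second condition comes from $u\le1+320m^38^mQ^I+24\delta^{-3}$.

Outside $\mathcal W\times\mathbb R^{d-m}$, the target equals $\phi_{1/4}\chi$, which is at most $1$ and does not depend on $\xi$. Fix the random seed of the algorithm and run it on $\phi_{1/4}\chi$. Unless one of its $N$ queries or its output lies in $\mathcal W\times\mathbb R^{d-m}$, the run on $f$ is identical and fails. By (8), the success probability, averaged over $\xi$, is at most $(N+1)Jb(83/b)^m$.

It remains to choose $m$ and $b$. There is an absolute power of two $b_0\ge128$ such that $Jb(83/b)^m\le b^{-m/3}$ for all $m\ge3$ and $b\ge b_0$. For a large absolute constant $C_1$, take
$$m=\min\big\{d,\lfloor\sqrt\ell/(C_1b_0)\rfloor\big\},$$
and let $b$ be the largest power of two that is at most $\sqrt\ell/(C_1m)$. For large $\ell$, we have $m\ge3$ and $b\ge b_0$, and (9) holds with $R/r=\ell^6$.

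If $m=d$, then $1+\sqrt\ell/d\le1+2C_1b$. If $m<d$, then $m\ge c\sqrt\ell$, while $V\le e^{\sqrt\ell}$. In both cases $b^{m/3}\ge V^c$, which proves the theorem. ∎
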